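\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\M}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\allowdisplaybreaks

\begin{document}

\title[Explosive drift and unknown symmetric noise]{Estimation of both drift parameters in models with explosive drift and unknown symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $dX_t=(a/X_t-bX_t)\,dt+dG_t$ with a noise $G$ of unknown law. Mishura, Ralchenko and Yakovliev proved that the ratio $a/b$ can be estimated consistently in this situation. We estimate $a$ and $b$ separately. The equation is solved a second time with the sign of the residual noise reversed, and a comparison of the two solutions gives an estimating function that is monotone on every trajectory. The resulting estimator is strongly consistent if the empirical law of the noise increments is asymptotically symmetric and satisfies compactness and nondegeneracy conditions. The noise need not be Gaussian, have stationary increments, or grow sublinearly. For Gaussian noise we also obtain a rate of convergence, and we show that the nondegeneracy condition cannot be omitted.
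\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X$ be the nonnegative solution of the equation
\begin{equation}\label{eq:model}
X_t=X_0+a\int_0^t\frac{ds}{X_s}-b\int_0^tX_s\,ds+G_t,\qquad t\ge0,
\end{equation}
where $X_0$, $a$, $b$ are positive constants and $G$ is a continuous process with $G_0=0$. The trajectory of $X$ is observed on $[0,T]$. Our aim is to recover both $a$ and $b$ as $T\to\infty$ without a model for $G$.

For Brownian noise, $X^2$ is a Cox--Ingersoll--Ross process \cite{CIR}. Singular equations of this kind were studied in \cite{HNS} for fractional Brownian motion (fBm), and in \cite{DMY} for general H\"older noise. Most of the statistical theory for equations with memory assumes that the noise belongs to a given parametric family. For nonlinear drifts without singularities and fractional Brownian noise, we mention the local asymptotic normality result of \cite{LNT} and the estimators of \cite{HNZ,PTV}. In \cite{HR}, the Hurst index and the noise intensity are estimated together with the drift, under an identifiability assumption. For \eqref{eq:model} with $b=0$ and fBm of index $H<1/2$, an estimator of $a$ that does not use $H$ is given in \cite{MY}.

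The closest work is that of Mishura, Ralchenko and Yakovliev \cite{MRY}. For Riemann--Liouville fBm with a known Hurst index, they derive quasi-likelihood estimators of $a$ and $b$ and examine them by simulation. For general noise they prove \cite[Theorem~5]{MRY} that
\begin{equation}\label{eq:ratio}
\widehat\theta_T\coloneqq\frac{\int_0^TX_s\,ds}{\int_0^TX_s^{-1}\,ds}\to\theta\coloneqq\frac ab\qquad\text{a.s.},
\end{equation}
provided that $G$ is locally H\"older continuous of order greater than $1/2$ and $G_T^*\coloneqq\sup_{t\le T}|G_t|=o(T)$. This determines the equilibrium level and leaves the speed of mean reversion unknown.

There is an obstacle to going further. For every $\beta>0$, the same process $X$ solves \eqref{eq:model} with coefficients $(\beta\theta,\beta)$ and noise
\[
\frac\beta b\,G+\Bigl(1-\frac\beta b\Bigr)(X-X_0).
\]
In the Ornstein--Uhlenbeck model started at zero, the corresponding noise is centered Gaussian whenever $G$ is, so the speed cannot be identified. We show that in the nonlinear model \eqref{eq:model} the symmetry of the noise under $G\mapsto-G$ is enough to single out $\beta=b$.

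Our main result, Theorem~\ref{thm:main}, concerns the following estimator. For trial values $\beta$ of $b$ and $\eta$ of $\theta$, recover the noise from \eqref{eq:model}, reverse its sign, and solve the equation again. Call the solution $Y^{\beta,\eta}$. The function
\[
\beta\mapsto\int_0^T\Bigl[\eta\Bigl(1+\frac{Y_t^{\beta,\eta}}{X_t}+\log\frac{Y_t^{\beta,\eta}}{X_t}\Bigr)-\frac12\bigl(X_t+Y_t^{\beta,\eta}\bigr)^2\Bigr]dt
\]
turns out to be strictly increasing for every nonconstant trajectory. Let $\widehat b_T$ be its zero for $\eta=\widehat\theta_T$, and let $\widehat a_T=\widehat\theta_T\widehat b_T$. We prove that
\[
(\widehat a_T,\widehat b_T)\to(a,b)\qquad\text{a.s. as }T\to\infty.
\]
The estimator has no tuning parameters. Like \eqref{eq:ratio}, the theorem is pathwise: its hypotheses concern only the empirical distribution of the increments of $G$. They hold for every nonzero symmetric noise with stationary ergodic increments and a square-integrable local supremum. They also hold for many nonstationary noises, including some that grow faster than linearly.

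For Gaussian noise with memory exponent $H\in[1/2,1)$, not necessarily with stationary increments, Theorem~\ref{thm:gauss} bounds both errors by $O(T^{H-1}\sqrt{\log T})$ a.s. and by $O_{\mathbb P}(T^{H-1})$. For fBm, $T^{H-1}$ is already the order of the error in \eqref{eq:ratio}. We make no claim of efficiency.

Two further results complete the comparison with \cite{MRY}. Theorem~\ref{thm:ratio} proves \eqref{eq:ratio} with an explicit error bound, without H\"older continuity and under a weaker growth condition. Theorem~\ref{thm:fading} shows that the hypotheses of \cite[Theorem~5]{MRY} alone do not allow consistent estimation of $b$, even within the class of centered Gaussian noises. An additional nondegeneracy condition is therefore unavoidable.

Several ideas are borrowed. Solutions driven by $G$ and $-G$ form an antithetic pair in the sense of \cite{HM}. Changing the signs of residuals is the basis of the sign-perturbed sums method \cite{CCW}, which gives confidence regions in linear models with independent symmetric errors. The search for a functional monotone in the speed $\beta$ was suggested by the monotonicity in frequency of principal eigenvalues of periodic parabolic operators \cite{LLPZ}. Concentration inequalities for fractional equations were derived from stability of the solution map in \cite{Sau,Var}.

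Section~\ref{sec:prelim} treats the solution map and states the conditions on the noise. The estimator is constructed in Section~\ref{sec:estimator}. Section~\ref{sec:asymptotics} contains the asymptotic results and the examples.

\section{Preliminaries}\label{sec:prelim}

Let $\cC$ be the space of continuous functions $g\colon[0,\infty)\to\R$ with $g_0=0$, with the topology of locally uniform convergence. For a continuous function $x$ and integers $k\ge0$, $n\ge1$, put $(\tau_kx)_t=x_{k+t}-x_k$ and
\[
\|x\|_k=\sup_{[k,k+1]}|x|,\qquad d_k(x)=\|\tau_kx\|_0,\qquad
|x|_n^2=\frac1n\sum_{k<n}\|x\|_k^2,\qquad [x]_n^2=\frac1n\sum_{k<n}d_k(x)^2.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. With $f_\eta(x)=\eta/x-x$, equation \eqref{eq:model} is the case $(\beta,\eta)=(b,\theta)$ of
\begin{equation}\label{eq:generic}
x_t=x_0+\beta\int_0^tf_\eta(x_s)\,ds+g_t,\qquad g\in\cC.
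\end{equation}

\begin{definition}
Let $\beta,\eta,x_0>0$. A \emph{solution} of \eqref{eq:generic} is a continuous function $x\ge0$ such that $1/x$ is locally integrable and \eqref{eq:generic} holds for all $t\ge0$.
\end{definition}

\begin{remark}\label{rem:existence}
We assume throughout that \eqref{eq:model} has a solution a.s. This is true if $G$ is locally H\"older continuous of order greater than $1/2$; see \cite[Theorem~1]{MRY}. It is also true for a multiple $\sigma W$ of a Wiener process with $\sigma^2\le2a$, by Feller's condition and It\^o's formula. No regularity of $G$ beyond continuity is used in Theorem~\ref{thm:main}.
\end{remark}

For $g\in C^1$, equation \eqref{eq:generic} is an ordinary differential equation with a unique strictly positive solution, denoted by $\Phi_{\beta,\eta}(x_0,g)$. We need this map for all continuous $g$ and also for $\eta=0$. Extensions of this kind belong to the theory of the multivalued Skorokhod problem \cite{Cepa}. We prove directly the properties that we use.

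\begin{lemma}\label{lem:map}
Fix $\beta>0$. The map $(\eta,x_0,g)\mapsto\Phi_{\beta,\eta}(x_0,g)$ extends continuously to $[0,\infty)^2\times\cC$. The functions $x=\Phi_{\beta,\eta}(x_0,g)$ and $\tilde x=\Phi_{\beta,\tilde\eta}(\tilde x_0,\tilde g)$ satisfy
\begin{equation}\label{eq:lip}
\|x-\tilde x\|_k\le|\sqrt\eta-\sqrt{\tilde\eta}|+e^{-\beta k}|x_0-\tilde x_0|+2e^\beta\sum_{j=0}^ke^{-\beta(k-j)}d_j(g-\tilde g).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] We have $x\ge0$, $x_{k+\cdot}=\Phi_{\beta,\eta}(x_k,\tau_kg)$, and $rx=\Phi_{\beta,r^2\eta}(rx_0,rg)$ for $r\ge0$. The restriction of $x$ to $[0,T]$ depends on $g$ only through its restriction to $[0,T]$.
\item[(ii)] The function $K^x$ defined by
\begin{equation}\label{eq:K}
x_t=x_0+\beta K_t^x-\beta\int_0^tx_s\,ds+g_t
\end{equation}
is nondecreasing, and $dK^x=\eta\,dt/x$ on every interval where $x>0$. If $\eta>0$, then $dK^x\ge\eta\,dt/x$ on $[0,\infty)$.
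\item[(iii)] If $\eta,x_0>0$ and \eqref{eq:generic} has a solution, then this solution is $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\eta=\tilde\eta>0$, let $x$ be any solution of \eqref{eq:generic}, and let $\tilde x$ be the solution corresponding to $\tilde x_0>0$ and $\tilde g\in C^1$. The difference $z=x-\tilde x$ satisfies $dz=-qz\,dt+d(g-\tilde g)$, where $q=\beta+\beta\eta/(x\tilde x)$ is locally integrable. Hence
\[
z_t=E(0,t)z_0+\int_0^tE(s,t)\,d(g-\tilde g)_s,\qquad E(s,t)=\exp\Bigl(-\int_s^tq_u\,du\Bigr)\le e^{-\beta(t-s)}.
\]
The kernel increases in $s$. Integration by parts therefore bounds the integral over $[j,(j+1)\wedge t]$ by $2d_j(g-\tilde g)E((j+1)\wedge t,t)$. This gives \eqref{eq:lip} in the present case.

Next let $g=\tilde g\in C^1$, $x_0=\tilde x_0>0$, and $\eta>\tilde\eta>0$. Put $r=\sqrt\eta-\sqrt{\tilde\eta}$. The derivative $\dot z=\beta(\eta/x-\tilde\eta/\tilde x-z)$ is positive when $z\le0$. When $z>0$, the Cauchy--Schwarz inequality gives $\eta/(\tilde x+z)\le\tilde\eta/\tilde x+r^2/z$, so that $\dot z\le\beta(r^2/z-z)$. Thus $0\le z\le r$.

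These two cases prove \eqref{eq:lip} on a dense set of data, and the extension follows. The first case also proves (iii). Statements (i) and (ii) hold for positive $\eta,x_0$ and $g\in C^1$. They pass to the limit by locally uniform convergence and Fatou's lemma.
\end{proof}

Since $\Phi_{\beta,0}(0,0)=0$, inequality \eqref{eq:lip}, equation \eqref{eq:K}, and Young's convolution inequality yield
\begin{gather}
|x|_n+[K^x]_n\le C\bigl(\sqrt\eta+x_0+[g]_n\bigr),\qquad
\sup_{[0,n]}x\le\sqrt\eta+x_0+C\max_{k<n}d_k(g),\label{eq:growth}\\
\bigl|\Phi_{\beta,\eta}(x_0,g)-\Phi_{\beta,\eta}(x_0,\tilde g)\bigr|_n\le C[g-\tilde g]_n.\label{eq:lip2}
\end{gather}
Here $C$ depends only on $\beta$ and is bounded for $\beta$ in compact subsets of $(0,\infty)$. We also record two elementary relations for $x,y>0$:
\begin{equation}\label{eq:elementary}
f_\eta(x)+f_\eta(y)=(x+y)\Bigl(\frac\eta{xy}-1\Bigr),\qquad
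|\log x-\log y|\le|x-y|\Bigl(\frac1x+\frac1y\Bigr).
\end{equation}

Our assumption on the noise is the following property of a single trajectory.

\begin{definition}\label{def:balanced}
A path $g\in\cC$ is \emph{balanced} if there are numbers $\sigma_n\ge1$ such that the empirical measures
\[
\mu_n=\frac1n\sum_{k<n}\delta_{\tau_kg/\sigma_n},\qquad n\ge1,
\]
on $\cC$ satisfy the following conditions.
\begin{enumerate}
\item[(A1)] The family $\{\mu_n\}$ is tight, and $w\mapsto\|w\|_0^2$ is uniformly integrable with respect to it.
\item[(A2)] Every weak limit point of $\mu_n$ as $n\to\infty$ is invariant under $w\mapsto-w$.
\item[(A3)] No such limit point is concentrated on the set of monotone functions.
\end{enumerate}
\end{definition}

The measures $\mu_n$ need not converge. The numbers $\sigma_n$ allow the amplitude of the noise to grow, and they do not enter the estimator.

\section{Estimation of the drift parameters by reversing the sign of the noise}\label{sec:estimator}

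\subsection{Estimating function and estimator}

For $\beta,\eta>0$, define the residual noise and the \emph{mirror process} by
\[
G_t^{\beta,\eta}=X_t-X_0-\beta\int_0^tf_\eta(X_s)\,ds,\qquad
Y^{\beta,\eta}=\Phi_{\beta,\eta}\bigl(X_0,-G^{\beta,\eta}\bigr).
\]
On $[0,T]$ both are functions of the observation, and $G^{b,\theta}=G$. Wherever $X$ and $Y^{\beta,\eta}$ are positive, their sum is continuously differentiable and
\begin{equation}\label{eq:sum}
\frac d{dt}\bigl(X+Y^{\beta,\eta}\bigr)=\beta\bigl(f_\eta(X)+f_\eta(Y^{\beta,\eta})\bigr).
\end{equation}
The estimating function is
\[
\Psi_T(\beta,\eta)=\int_0^T\psi_\eta\bigl(X_t,Y_t^{\beta,\eta}\bigr)\,dt,\qquad
\psi_\eta(x,y)=\eta\Bigl(1+\frac yx+\log\frac yx\Bigr)-\frac{(x+y)^2}2.
\]
It is finite because $1/X$ and $1/Y^{\beta,\eta}$ are locally integrable.

\begin{remark}\label{rem:smooth}
Let $g^j\in C^1$ converge to $G$ in $\cC$, and let $X^j$ be the corresponding solutions. By Lemma~\ref{lem:map} and the equation, $X^j\to X$ and $\int_0^\cdot ds/X_s^j\to\int_0^\cdot ds/X_s$ locally uniformly. Hence the residuals and the mirror processes converge. By \eqref{eq:growth} and \eqref{eq:elementary}, so do the values $\Psi_T(\beta,\eta)$. It is therefore enough to prove inequalities \eqref{eq:monotone} and \eqref{eq:parameters} below for $G\in C^1$, when all the processes are strictly positive.
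\end{remark}

\begin{theorem}\label{thm:monotone}
For all $T,\eta>0$ and $0<\beta_1<\beta_2$,
\begin{equation}\label{eq:monotone}
\Psi_T(\beta_2,\eta)-\Psi_T(\beta_1,\eta)\ge\frac{\beta_1}{\beta_2-\beta_1}\int_0^T\bigl(Y_t^{\beta_2,\eta}-Y_t^{\beta_1,\eta}\bigr)^2dt.
\end{equation}
If $X$ is not constant on $[0,T]$, then $\Psi_T(\cdot,\eta)$ is strictly increasing.
\end{theorem}

\begin{proof}
Write $Y_i=Y^{\beta_i,\eta}$, $D=Y_2-Y_1$, and $F_i=f_\eta(X)+f_\eta(Y_i)$. Let $G\in C^1$. The derivative $\partial_y\psi_\eta(x,y)=f_\eta(x)+f_\eta(y)$ decreases in $y$, so
\[
\psi_\eta(X,Y_2)-\psi_\eta(X,Y_1)\ge DF_2.
\]
By \eqref{eq:sum}, $\dot D=\beta_2F_2-\beta_1F_1$. Since $f_\eta'\le-1$,
\[
(\beta_2-\beta_1)DF_2=D\dot D+\beta_1D(F_1-F_2)\ge D\dot D+\beta_1D^2.
\]
As $D_0=0$, we have $\int_0^TD\dot D\,dt=D_T^2/2\ge0$, and \eqref{eq:monotone} follows.

Now let $G$ be arbitrary and suppose that the left-hand side of \eqref{eq:monotone} vanishes. Then $Y_1=Y_2$ on $[0,T]$. By \eqref{eq:sum} and \eqref{eq:elementary}, $XY_1=\eta$ on the set where $XY_1>0$. This set has full measure, so $XY_1=\eta$ on $[0,T]$, and $X+Y_1$ is constant by \eqref{eq:sum}. The continuous function $X$ then takes at most two values, so it is constant.
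\end{proof}

\begin{definition}
Let $\widehat\theta_T$ be as in \eqref{eq:ratio}. If the equation $\Psi_T(\beta,\widehat\theta_T)=0$ has exactly one root $\beta>0$, we denote it by $\widehat b_T$. Otherwise we put $\widehat b_T=1$. In both cases, $\widehat a_T=\widehat\theta_T\widehat b_T$.
\end{definition}

The next lemma shows in particular that $\Psi_T$ is continuous. The root can thus be found by bisection.

\begin{lemma}\label{lem:parameters}
Let $(\beta,\eta)$ and $(\beta',\eta')$ belong to a compact set $Q\subset(0,\infty)^2$. Put $\Delta=|\beta-\beta'|+|\eta-\eta'|$, $n=\lceil T\rceil$, and $L=1+[G]_n$. Then
\begin{equation}\label{eq:parameters}
\bigl|Y^{\beta,\eta}-Y^{\beta',\eta'}\bigr|_n\le CL\Delta,\qquad
|\Psi_T(\beta,\eta)-\Psi_T(\beta',\eta')|\le CnL^2\Delta,
\end{equation}
where $C$ depends only on $Q$, $a$, $b$, and $X_0$.
\end{lemma}

\begin{proof}
Let $G\in C^1$, and denote the two mirror processes by $Y$ and $Y'$. By \eqref{eq:growth},
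\[
|X|_n+\Bigl[\int_0^\cdot\frac{ds}{X_s}\Bigr]_n\le CL.
\]
Hence both residuals have $[\cdot]_n$-norm at most $CL$, and the displayed bound also holds for $Y$ and $Y'$. By \eqref{eq:sum}, $Y'=\Phi_{\beta,\eta}(X_0,-G^{\beta,\eta}+r)$, where
\[
r_t=\int_0^t\Bigl[(\beta'\eta'-\beta\eta)\Bigl(\frac1{X_s}+\frac1{Y'_s}\Bigr)-(\beta'-\beta)(X_s+Y'_s)\Bigr]ds.
\]
Since $[r]_n\le CL\Delta$, the first inequality follows from \eqref{eq:lip2}. Next, by \eqref{eq:elementary},
\[
|\psi_\eta(X,Y)-\psi_{\eta'}(X,Y')|\le C\bigl(|Y-Y'|+\Delta(X+Y')\bigr)\Bigl(\frac1X+\frac1Y+\frac1{Y'}+X+Y+Y'\Bigr).
\]
On each interval $[k,k+1]$, bound the first factor by its supremum and integrate the second. The Cauchy--Schwarz inequality for the sum over $k<n$ gives the second inequality.
\end{proof}

\subsection{The estimating function at the true parameter}

Up to a boundary term, $\Psi_T(b,\theta)$ is an odd functional of the noise. To see this, take data $(\eta,x_0,y_0,g)\in[0,\infty)^3\times\cC$ and set
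\begin{equation}\label{eq:pair}
x=\Phi_{b,\eta}(x_0,g),\qquad y=\Phi_{b,\eta}(y_0,-g),\qquad M_k=\|x\|_k+\|y\|_k+d_k(g).
\end{equation}
For a compact interval $I\subset[0,\infty)$, define
\[
\cH_I(\eta,x_0,y_0,g)=\frac12\int_I(x+y)\,d(K^x-K^y)+\eta\int_I\log\frac yx\,dt,
\]
where the last term is zero if $\eta=0$. This functional changes sign when $(x_0,y_0,g)$ is replaced by $(y_0,x_0,-g)$. It is multiplied by $r^2$ when the data are replaced by $(r^2\eta,rx_0,ry_0,rg)$, $r>0$. When the arguments are omitted, they are $(\theta,X_0,X_0,G)$.

\begin{lemma}\label{lem:odd}
The functional $\cH_I$ is continuous in the data. If $I\subset[k,k+1]$, then $|\cH_I(\eta,x_0,y_0,g)|\le CM_k^2$, and for two sets of data with the same $\eta$,
\begin{equation}\label{eq:Hlip}
|\cH_I(\eta,x_0,y_0,g)-\cH_I(\eta,\tilde x_0,\tilde y_0,\tilde g)|\le C(M_k+\tilde M_k)D_k,
\end{equation}
where $D_k=\|x-\tilde x\|_k+\|y-\tilde y\|_k+d_k(g-\tilde g)$ and $C$ depends only on $b$. Furthermore,
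\begin{equation}\label{eq:decomposition}
\Psi_T(b,\theta)=\cH_{[0,T]}+\frac{(X_T+Y_T^{b,\theta})^2-4X_0^2}{4b}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:K}, $d_k(K^x)\le CM_k$ and $d_k(K^x-K^{\tilde x})\le CD_k$, and the same holds for $y$. The sum $S=x+y$ satisfies
\begin{equation}\label{eq:dS}
dS=b\,(dK^x+dK^y-S\,dt),
\end{equation}
so its variation on $[k,k+1]$ is at most $CM_k$. Write
\[
\int_IS\,dK^x-\int_I\tilde S\,dK^{\tilde x}=\int_I(S-\tilde S)\,dK^x+\int_I\tilde S\,d(K^x-K^{\tilde x})
\]
and integrate the last term by parts. Both terms are bounded by $C(M_k+\tilde M_k)D_k$, and $K^y$ is treated in the same way. For $\eta>0$, Lemma~\ref{lem:map}(ii) gives $\eta\int_I(1/x+1/y)\,dt\le CM_k$. Together with \eqref{eq:elementary}, this bounds the logarithmic terms and proves both estimates.

The Stieltjes integrals are continuous in the data, since the integrands and the monotone integrators converge uniformly. The logarithmic term is continuous at $\eta>0$ by \eqref{eq:elementary}. It is continuous at $\eta=0$ because the inequality $|\log u|\le u^{1/2}+u^{-1/2}$ and the Cauchy--Schwarz inequality bound it by $C\sqrt\eta\,M_k$ when $I\subset[k,k+1]$.

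Finally, for the data $(\theta,X_0,X_0,G)$ we have $x=X$, $y=Y^{b,\theta}$, and $\theta(1+y/x)\,dt=S\,dK^x$. Hence
\[
\Psi_T(b,\theta)-\cH_{[0,T]}=\frac12\int_0^TS\,(dK^x+dK^y-S\,dt),
\]
and \eqref{eq:decomposition} follows from \eqref{eq:dS}.
\end{proof}

\section{Asymptotic estimation of both drift parameters}\label{sec:asymptotics}

\subsection{Strong consistency}

To make use of \eqref{eq:monotone}, we need many time intervals on which the right-hand side of \eqref{eq:sum} stays away from zero. The following lemma connects this requirement with (A3).

\begin{lemma}\label{lem:degenerate}
Let $x,y$ be given by \eqref{eq:pair}. If $x_ty_t\in\{0,\eta\}$ for all $t\in[0,m]$, then $g$ is monotone on $[0,m]$.
\end{lemma}

\begin{proof}
By continuity, $xy$ is constant on $[0,m]$. If $xy=\eta>0$, then $x+y$ is constant by \eqref{eq:dS} and \eqref{eq:elementary}. Hence $x$ is constant and $g$ is linear.

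Suppose that $xy=0$. By symmetry we may assume that $x_m=0$. On an interval where $x>0$ we have $y=0$, so that $dg=b\,dK^y\ge0$ and $dx\ge-bx\,dt$. Thus $x$ cannot reach zero from a positive value. It follows that $x=0$ on $[0,m]$, and $g=-bK^x$ is nonincreasing there.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that almost every path of $G$ is balanced. Then
\[
\widehat a_T\to a,\qquad\widehat b_T\to b\qquad\text{a.s. as }T\to\infty.
\]
More precisely, let $n=\lceil T\rceil$, $\ell_n=\sigma_n^{-1}\max_{k<n}d_k(G)$, and
\[
e_n=\frac{|G_n|}{n\sigma_n}+\frac{|\cH_{[0,n]}|}{n\sigma_n^2}+\frac{1+\ell_n^2}n.
\]
Then, almost surely, $e_n\to0$ and $|\widehat a_T-a|+|\widehat b_T-b|=O(e_n)$.
\end{theorem}

\begin{proof}
Fix a balanced path for which the solution exists. Write $Y=Y^{b,\theta}$, and let $M_k$ correspond to the data $(\theta,X_0,X_0,G)$. Uniform integrability in (A1) gives $[G]_n\le C\sigma_n$ and $\ell_n^2=o(n)$. By \eqref{eq:growth},
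\begin{equation}\label{eq:M}
\sum_{k<n}M_k^2\le Cn\sigma_n^2,\qquad\max_{k<n}M_k\le C\sigma_n(1+\ell_n).
\end{equation}
Put $\eta_n=\theta/\sigma_n^2\le\theta$, and let $\nu_n$ be the empirical measure of the points
\begin{equation}\label{eq:points}
\bigl(\eta_n,\ X_k/\sigma_n,\ Y_k/\sigma_n,\ \tau_kG/\sigma_n\bigr),\qquad 0\le k<n.
\end{equation}
By Lemma~\ref{lem:map}(i), the pair \eqref{eq:pair} associated with the data \eqref{eq:points} is $(X_{k+\cdot},Y_{k+\cdot})/\sigma_n$. The family $\{\nu_n\}$ is tight by (A1) and \eqref{eq:M}.

It suffices to show that every sequence of horizons tending to infinity has a subsequence along which both assertions hold. We may therefore let $T$ run through a sequence along which $\eta_n\to\eta_*$ and $\nu_n\to\nu$ weakly. The last marginal $\mu$ of $\nu$ is a limit point of $\mu_n$. The constants below may depend on the path and on this sequence.

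\smallskip
\emph{Step 1: $e_n\to0$.}
By (A1) and (A2),
\[
\frac{G_n}{n\sigma_n}=\int w_1\,\mu_n(dw)\to\int w_1\,\mu(dw)=0.
\]
Fix an integer $m\ge1$ and let $h_m(\eta,w)=\cH_{[m,m+1]}(\eta,0,0,w)$. This function is continuous and odd in $w$. For $\eta\le\theta$, its absolute value is at most $C_m(1+\sum_{j\le m}d_j(w)^2)$. Hence (A1) and (A2) give
\[
\frac1n\sum_{k<n-m}h_m(\eta_n,\tau_kG/\sigma_n)\to\int h_m(\eta_*,w)\,\mu(dw)=0.
\]
If $X$ and $Y$ are restarted from zero at time $k$, then by \eqref{eq:lip} they change by at most $e^{-bm}M_k$ on $[k+m,k+m+1]$. By \eqref{eq:Hlip},
\[
\bigl|\cH_{[k+m,k+m+1]}-\sigma_n^2h_m(\eta_n,\tau_kG/\sigma_n)\bigr|\le Ce^{-bm}(M_{k+m}+M_k)M_k.
\]
Sum over $k<n-m$ and use \eqref{eq:M}. Since $\cH_{[0,m]}$ does not depend on $n$, we obtain
\[
\limsup\frac{|\cH_{[0,n]}|}{n\sigma_n^2}\le Ce^{-bm},
\]
with $C$ independent of $m$. Letting $m\to\infty$ proves that $e_n\to0$.

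\smallskip
\emph{Step 2: intervals on which $X+Y$ moves.}
By (A3), there is an integer $m$ such that the functions that are not monotone on $[0,m]$ have positive $\mu$-measure. For $\varepsilon>0$, let $O_\varepsilon$ be the set of data $(\eta,x_0,y_0,g)$ for which
\[
x>\varepsilon,\qquad y>\varepsilon,\qquad|f_\eta(x)+f_\eta(y)|>\varepsilon
\]
on some closed subinterval of $[0,m]$ of length $\varepsilon$. These sets are open and increase as $\varepsilon\downarrow0$. By Lemma~\ref{lem:degenerate} and \eqref{eq:elementary}, their union contains all data for which $g$ is not monotone on $[0,m]$. Fix $\varepsilon$ with $\nu(O_\varepsilon)>0$.

By the portmanteau theorem, $\liminf\nu_n(O_\varepsilon)>0$. Among the indices $k<n-m$ for which the point \eqref{eq:points} lies in $O_\varepsilon$, keep every $(m+2)$th one. For some $c_0>0$ and all large $T$, this gives at least $c_0n$ intervals $J\subset[0,T]$ of length $\varepsilon$ such that no two of them meet the same interval $[k,k+1]$, and
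\begin{equation}\label{eq:good}
X>\varepsilon\sigma_n,\qquad Y>\varepsilon\sigma_n,\qquad|F|>\varepsilon\sigma_n\quad\text{on }J,
\qquad\text{where }F=f_\theta(X)+f_\theta(Y).
\end{equation}
In particular, $\int_0^TX_t\,dt\ge cn\sigma_n$. By \eqref{eq:model} and \eqref{eq:M},
\begin{equation}\label{eq:theta-error}
\frac\theta{\widehat\theta_T}-1=\frac{X_T-X_0-G_T}{b\int_0^TX_t\,dt}=O(e_n),
\end{equation}
and hence $\widehat\theta_T-\theta=O(e_n)$.

\smallskip
\emph{Step 3: the slope of the estimating function.}
Let $0<|\beta-b|\le\rho\le b/2$. By Lemma~\ref{lem:parameters} and Chebyshev's inequality, at most $Cn\rho^2/\varepsilon^2$ indices $k<n$ satisfy $\|Y^{\beta,\theta}-Y\|_k>\varepsilon\sigma_n/2$. Fix $\rho$ so that this number is at most $c_0n/2$. Then $Y^{\beta,\theta}\ge\varepsilon\sigma_n/2$ on at least $c_0n/2$ of the intervals $J$.

On each of these intervals, \eqref{eq:sum} shows that $z=(Y^{\beta,\theta}-Y)/(\beta-b)$ satisfies
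\[
\dot z=F-qz,\qquad 0<q=\beta\Bigl(1+\frac\theta{YY^{\beta,\theta}}\Bigr)\le C.
\]
The function $F$ has constant sign on $J$ by \eqref{eq:good}. For $s$ in the first third of $J$ and $t$ in the last third,
\[
\frac{\varepsilon^2\sigma_n}3\le\Bigl|\int_s^tF_u\,du\Bigr|\le|z_s|+|z_t|+C\int_J|z_u|\,du.
\]
Averaging over $s$ and $t$ gives $\int_J|z|\ge c\sigma_n$, and hence $\int_Jz^2\ge c\sigma_n^2$. Summing over the intervals and applying Theorem~\ref{thm:monotone}, we get
\begin{equation}\label{eq:slope}
\frac{\Psi_T(\beta,\theta)-\Psi_T(b,\theta)}{\beta-b}\ge\frac b2\int_0^Tz_t^2\,dt\ge cn\sigma_n^2,\qquad0<|\beta-b|\le\rho,
\end{equation}
for all large $T$, with $c$ independent of $\beta$ and $T$.

\smallskip
\emph{Step 4: the root.}
We have $\cH_{[0,T]}=\cH_{[0,n]}-\cH_{[T,n]}$. Lemma~\ref{lem:odd} and \eqref{eq:M} therefore give $|\Psi_T(b,\theta)|\le Cn\sigma_n^2e_n$. By Lemma~\ref{lem:parameters} and Step~2,
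\[
\sup_{|\beta-b|\le\rho}|\Psi_T(\beta,\widehat\theta_T)-\Psi_T(\beta,\theta)|\le Cn\sigma_n^2e_n.
\]
In view of \eqref{eq:slope} and Step~1, there is a constant $C_1$ such that, for large $T$,
\[
\Psi_T(b-C_1e_n,\widehat\theta_T)<0<\Psi_T(b+C_1e_n,\widehat\theta_T).
\]
By (A3), $G$ is not linear, so $X$ is not constant on $[0,T]$ for large $T$. The function $\Psi_T(\cdot,\widehat\theta_T)$ is then continuous and strictly increasing. Its unique zero satisfies $|\widehat b_T-b|\le C_1e_n$. The bound for $\widehat a_T=\widehat\theta_T\widehat b_T$ follows from Step~2.
\end{proof}

\subsection{Rate of convergence under Gaussian noise}

For a Gaussian process, the hypothesis of Theorem~\ref{thm:main} follows from bounds on the covariance.

\begin{theorem}\label{thm:gauss}
Let $G$ be a centered Gaussian process. Suppose that there are nonrandom $\sigma_n\ge1$, $\lambda\in(0,1]$, $H\in[1/2,1)$, and $c,C>0$ such that, for all large $n$,
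\begin{enumerate}
\item[(G1)] $\M(G_t-G_s)^2\le C\sigma_n^2|t-s|^{2\lambda}$ for $s,t\in[0,n]$ with $|t-s|\le1$;
\item[(G2)] $\M\bigl(\int_0^n\phi\,dG\bigr)^2\le C\sigma_n^2n^{2H-1}\int_0^n\phi^2\,dt$ for all step functions $\phi$;
\item[(G3)] for at least $cn$ indices $k<n$, both eigenvalues of the covariance matrix of the vector $(G_{k+1/2}-G_k,\,G_{k+1}-G_{k+1/2})$ are at least $c\sigma_n^2$.
\end{enumerate}
Then almost every path of $G$ is balanced, and
\[
|\widehat a_T-a|+|\widehat b_T-b|=O\bigl(T^{H-1}\sqrt{\log T}\bigr)\ \text{a.s.},\qquad
|\widehat a_T-a|+|\widehat b_T-b|=O_{\mathbb P}\bigl(T^{H-1}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\xi^n$ be the restriction of $G/\sigma_n$ to $[0,n]$. We use the Gaussian concentration inequality \cite[Sect.~4.5]{Bog}: if a Borel functional $U$ is a.s.\ finite and $L$-Lipschitz along the Cameron--Martin space of $\xi^n$, then
\begin{equation}\label{eq:concentration}
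\mathbb P\bigl(|U(\xi^n)-\M U(\xi^n)|>r\bigr)\le2e^{-r^2/(2L^2)}.
\end{equation}
An element of the Cameron--Martin unit ball has the form $h_t=\M[\zeta\xi_t^n]$ with $\M\zeta^2\le1$. Choose $s_k\in[k,k+1]$ with $|h_{s_k}-h_k|=d_k(h)$, and let $\phi=\sum_{k<n}(h_{s_k}-h_k)\mathbf 1_{(k,s_k]}$. By (G2),
\[
\sum_{k<n}d_k(h)^2=\int_0^n\phi\,dh\le Cn^{H-1/2}\Bigl(\sum_{k<n}d_k(h)^2\Bigr)^{1/2},
\]
that is, $[h]_n\le Cn^{H-1}$. Suppose that functionals $U_n$ are Lipschitz with respect to $[\cdot]_n$, with a common constant. Then \eqref{eq:concentration} and the Borel--Cantelli lemma show that
\begin{equation}\label{eq:fluctuation}
U_n(\xi^n)-\M U_n(\xi^n)\quad\text{is}\quad O\bigl(n^{H-1}\sqrt{\log n}\bigr)\ \text{a.s.}\quad\text{and}\quad O_{\mathbb P}(n^{H-1}).
\end{equation}
If $U_n$ is odd, its mean is zero.

To verify (A1), let $\Lambda_k(w)$ be the H\"older seminorm of order $\lambda/2$ on $[k,k+1]$, and put $N_n(w)=(n^{-1}\sum_{k<n}\Lambda_k(w)^4)^{1/4}$. By (G1) and Kolmogorov's criterion, the means $\M N_n(\xi^n)$ are bounded. For $h$ as above and $s,t\in[k,k+1]$, (G1) gives $|h_t-h_s|^2\le Cd_k(h)|t-s|^\lambda$. Hence $N_n(h)^4\le C[h]_n^2\le Cn^{2H-2}$. Applying \eqref{eq:concentration} to the seminorm $N_n$, we find a nonrandom $R$ such that, almost surely,
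\begin{equation}\label{eq:holder}
[\xi^n]_n\le N_n(\xi^n)\le R\qquad\text{for all large }n.
\end{equation}
This gives the uniform integrability in (A1), and tightness of the laws of $w|_{[0,1]}$ under $\mu_n$. The law of $(\tau_jw)|_{[0,1]}$ differs from that of $w|_{[0,1]}$ by at most $j/n$ in total variation. Thus $\{\mu_n\}$ is tight on $\cC$.

For (A2), let $\varphi(w)=\sin(\sum_ic_iw_{t_i})$, where the sum is finite and $c_i,t_i$ are rational. Take an integer $m\ge\max_it_i$ and apply \eqref{eq:fluctuation} to the odd functionals $n^{-1}\sum_{k<n-m}\varphi(\tau_kw)$. Almost surely, every limit point $\mu$ satisfies $\int\varphi\,d\mu=0$ for all such $\varphi$. Its finite-dimensional characteristic functions are therefore real, and $\mu$ is symmetric.

For (A3), take $\varphi(w)=\min\{(w_{1/2})^+,(w_1-w_{1/2})^-,1\}$, which vanishes on monotone functions. By (G1) and (G3), $\M\int\varphi\,d\mu_n$ is bounded away from zero for large $n$. By \eqref{eq:fluctuation}, almost surely $\int\varphi\,d\mu>0$ for every limit point $\mu$.

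It remains to estimate the three terms of $e_n$. For the first, apply \eqref{eq:fluctuation} to $w\mapsto w_n/n$. The third is $O(n^{-1/2})$ a.s., since \eqref{eq:holder} gives $\ell_n^4\le R^4n$. For the second, let $\pi$ be the radial retraction onto the ball $\{[w]_n\le R\}$, which is odd and $2$-Lipschitz. The functionals
\[
U_n(w)=\frac1n\cH_{[0,n]}\bigl(\theta/\sigma_n^2,\ X_0/\sigma_n,\ X_0/\sigma_n,\ \pi w\bigr)
\]
are odd. By \eqref{eq:Hlip}, \eqref{eq:growth}, \eqref{eq:lip2}, and the Cauchy--Schwarz inequality, they are Lipschitz with a common constant. By \eqref{eq:holder}, almost surely $U_n(\xi^n)=\cH_{[0,n]}/(n\sigma_n^2)$ for large $n$. The assertion now follows from \eqref{eq:fluctuation} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Noise that is not balanced}

The ratio $\widehat a_T/\widehat b_T=\widehat\theta_T$ remains consistent for a much larger class of noises. Since $N_T\ge T$ below, the next result contains \cite[Theorem~5]{MRY}.

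\begin{theorem}\label{thm:ratio}
For $T\ge1$, let $N_T=T+\int_0^{T-1}|G_{t+1}-G_t|\,dt$. Every solution of \eqref{eq:model} satisfies
\[
\frac{|\widehat\theta_T-\theta|}{\widehat\theta_T+\theta}\le C\,\frac{1+G_T^*}{N_T},
\]
where $C$ depends only on $a$, $b$, and $X_0$. In particular, $\widehat\theta_T\to\theta$ whenever $G_T^*=o(N_T)$.
\end{theorem}

\begin{proof}
Put $Z=X+\theta/X$. By \eqref{eq:model}, the left-hand side equals $|X_T-X_0-G_T|/(b\int_0^TZ_t\,dt)$. The numerator is at most $C(1+G_T^*)$, by \eqref{eq:growth} applied to $G$ stopped at $T$. Moreover, $Z\ge2\sqrt\theta$ and
\[
|G_{t+1}-G_t|\le Z_{t+1}+Z_t+b\int_t^{t+1}Z_s\,ds.
\]
Hence $N_T\le C\int_0^TZ_t\,dt$.
\end{proof}

In contrast, $b$ may be impossible to estimate when the noise fades out.

\begin{theorem}\label{thm:fading}
There are centered Gaussian processes $G^{(1)}$ and $G^{(2)}$, whose paths are bounded, continuously differentiable, and satisfy {\rm(A1)} and {\rm(A2)}, with the following property. Let $P_b$, $b\in\{1,2\}$, be the law on $C[0,\infty)$ of the solution of \eqref{eq:model} with $X_0=1$, $a=b$, and $G=G^{(b)}$. Then $P_1$ and $P_2$ are not mutually singular. Consequently, no estimator of $b$ is consistent under both laws.
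\end{theorem}

\begin{proof}
Let $W$ be a Wiener process and $\varepsilon>0$. Put
\[
\xi_t=\varepsilon e^{-t}\int_0^tW_s\,ds,\qquad G_t^{(b)}=\xi_t+2b\int_0^t\xi_s\,ds.
\]
The paths of $G^{(b)}$ are bounded and continuously differentiable, and $\tau_kG^{(b)}\to0$ in $\cC$. Thus (A1) and (A2) hold with $\sigma_n=1$.

Choose $\chi\in C^2(\R)$ with compact support such that $\chi(x)=x^2/(1+x)$ for $|x|\le1/2$. For these $x$ we have $f_1(1+x)=-2x+\chi(x)$. Define adapted processes $r$ and $u$ by
\[
\dot r+2br=b\chi(\xi),\quad r_0=0,\qquad u_t=\varepsilon^{-1}\frac{d^2}{dt^2}(e^tr_t).
\]
The $L^4(\mathbb P)$-norms of $\xi_t$ and $\dot\xi_t$ are at most $C\varepsilon e^{-3t/4}$. Since $|\chi(x)|\le Cx^2$, $|\chi'(x)|\le C|x|$, and $2b>3/2$, the $L^2(\mathbb P)$-norms of $r_t$, $\dot r_t$, and $\ddot r_t$ are at most $C\varepsilon^2e^{-3t/2}$. Hence $\M\int_0^\infty u_t^2\,dt\le C\varepsilon^2$.

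The relative entropy of the law of $\widetilde W=W-\int_0^\cdot u_s\,ds$ with respect to the Wiener measure is at most $\frac12\M\int_0^\infty u_t^2\,dt$; see \cite[Proposition~1]{Lehec}. By Pinsker's inequality, the total variation distance between these two laws is $O(\varepsilon)$.

Since $r_0=\dot r_0=0$, replacing $W$ by $\widetilde W$ turns $\xi$ into $\xi-r$. It therefore turns $G^{(b)}$ into
\[
\xi+2b\int_0^\cdot\xi_s\,ds-b\int_0^\cdot\chi(\xi_s)\,ds.
\]
On the event $\{\sup_t|\xi_t|\le1/2\}$, the solution driven by this noise is $1+\xi$. The probability of this event tends to one as $\varepsilon\to0$. Thus both $P_1$ and $P_2$ are within total variation distance $o(1)$ of the law of $1+\xi$, and they are not singular for small $\varepsilon$. An estimator consistent under both laws would converge a.s.\ under both along some sequence of horizons, which would make them singular.
\end{proof}

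\subsection{Examples of balanced driving processes}

\begin{example}[Symmetric noise with ergodic increments]
Suppose that $G$ and $-G$ have the same law, that the sequence $(\tau_kG)|_{[0,1]}$, $k\ge0$, is stationary and ergodic, and that $0<\M\|G\|_0^2<\infty$. Take $\sigma_n=1$. By the ergodic theorem, almost surely $\mu_n$ converges weakly to the law of $G$, and $\int\|w\|_0^2\,d\mu_n\to\M\|G\|_0^2$. This gives (A1) and (A2). If $G$ were a.s.\ monotone, we would have $|G_n|/n=n^{-1}\sum_{k<n}d_k(G)\to\M\|G\|_0>0$, whereas $G_n/n\to\M G_1=0$. Hence (A3) holds as well.

This class contains the Hermite processes of odd order with index $H\in(1/2,1)$; see \cite[Chapter~3]{Tudor}. They are not Gaussian for orders $3,5,\dots$. Their paths are H\"older continuous of every order below $H$, so Remark~\ref{rem:existence} and Theorem~\ref{thm:main} apply.
\end{example}

\begin{example}[Brownian and tempered fractional Brownian motions]
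Let $G$ be centered Gaussian with $\M(\int\phi\,dG)^2=\int|\widehat\phi(\omega)|^2s(\omega)\,d\omega$, where $s$ is bounded and positive a.e. Plancherel's identity gives (G1) and (G2) with $\sigma_n=1$ and $\lambda=H=1/2$. Condition (G3) follows from stationarity of the increments and positivity of $s$. Both parameters are thus estimated with error $O_{\mathbb P}(T^{-1/2})$.

This applies to $\sigma W$ with $0<\sigma^2\le2a$. It also applies to the two tempered processes of \cite[Examples~3 and~4]{MRY}, with index $H_0>1/2$ and tempering parameter $\lambda_0>0$. Their densities $s$ are proportional to $\omega^2(\lambda_0^2+\omega^2)^{-H_0-1/2}$ and $(\lambda_0^2+\omega^2)^{1/2-H_0}$; see \cite{MS,SS}.
\end{example}

\begin{example}[Fractional Brownian motion with unknown volatility]
Let $G_t=\int_0^tv_s\,dW_s^H$, where $W^H$ is an fBm with $H\in(1/2,1)$, and $v$ is any measurable function with $c\le v_s/(1+s)^\kappa\le C$ for some $\kappa\ge0$. Then
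\[
\M\Bigl(\int\phi\,dG\Bigr)^2=H(2H-1)\iint\phi_sv_s\,\phi_tv_t\,|t-s|^{2H-2}\,ds\,dt.
\]
This gives (G1) with $\sigma_n=n^\kappa$ and $\lambda=H$, and Young's inequality gives (G2). For (G3), consider the functions
\[
\bigl(c_1\mathbf 1_{[0,1/2]}+c_2\mathbf 1_{(1/2,1]}\bigr)v_{k+\cdot}/\sigma_n,\qquad c_1^2+c_2^2=1,\quad n/2\le k<n.
\]
They lie in a weakly compact subset of $L^2[0,1]$ that does not contain zero. The quadratic form with kernel $|t-s|^{2H-2}$ is compact and positive definite, so it is bounded away from zero on this subset. Hence Theorem~\ref{thm:gauss} applies. By conditioning, $v$ may also be a random process independent of $W^H$.

For $v\equiv1$, the integral $\int_0^TX_t\,dt$ is of exact order $T$ and $X_T=O_{\mathbb P}(1)$. The identity in \eqref{eq:theta-error} then shows that $\widehat\theta_T-\theta$ is of exact order $T^{H-1}$ in probability. So the rate in probability in Theorem~\ref{thm:gauss} is sharp for our estimator.
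\end{example}

\begin{example}[Gaussian Volterra processes with power kernels]
Let
\[
G_t=\int_0^ts^p\int_s^tu^q(u-s)^{H-3/2}\,du\,dW_s,\qquad p>-\tfrac12,\quad H\in(\tfrac12,1),\quad\kappa\coloneqq p+q\ge0.
\]
This family is discussed in \cite[Example~2]{MRY}. The case $p=q=0$ is a multiple of Riemann--Liouville fBm. We have $\M(\int\phi\,dG)^2=\iint\phi_u\phi_v\varrho(u,v)\,du\,dv$, where $\varrho$ is symmetric and, for $u<v$,
\[
\varrho(u,v)=(uv)^q\int_0^us^{2p}(u-s)^{H-3/2}(v-s)^{H-3/2}\,ds\le Cv^{2\kappa}(v-u)^{2H-2}\Bigl(\frac uv\Bigr)^\gamma,
\]
with $\gamma=\kappa+p+H-\frac12>-\frac12$. To obtain this bound, split the integral at $u/2$ if $v\le2u$, and use $v-s\ge v/2$ if $v>2u$.

Integrating the bound over $[s,t]^2$ gives (G1) with $\sigma_n=n^\kappa$ and $\lambda=H$. Indeed, the region $v>2u$ occurs only when $t<2(t-s)$, and it contributes at most $Cn^{2\kappa}t^{2H}$. In particular, the solution exists by Remark~\ref{rem:existence}.

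For $u<v\le1$, we have $\varrho(u,v)\le Cv^{1-2H}(v-u)^{2H-2}(u/v)^\gamma$. The right-hand side is homogeneous of degree $-1$, and $\int_0^1(1-y)^{2H-2}y^{\gamma-1/2}\,dy<\infty$. By Schur's test with the weight $u^{-1/2}$, the kernel $\varrho$ defines a bounded operator on $L^2[0,1]$. Since $\varrho$ is homogeneous of degree $2\kappa+2H-2$, condition (G2) follows by scaling.

Finally, $k^{-2\kappa}\varrho(k+u,k+v)\to c|u-v|^{2H-2}$ as $k\to\infty$ for distinct $u,v\in[0,1]$, and the convergence is dominated. The covariance of $k^{-\kappa}\tau_kG$ on $[0,1]$ thus converges to that of a multiple of fBm. This gives (G3), using the indices $n/2\le k<n$.

Hence Theorem~\ref{thm:gauss} applies for all $\kappa\ge0$. The process is self-similar with exponent $\kappa+H$, so the growth condition of \cite[Theorem~5]{MRY} fails when $\kappa+H\ge1$.
\end{example}

\begin{remark}
The examples of \cite{MRY} also include Volterra processes with $p+q<0$, whose increments fade out, and multifractional Brownian motion with a general Hurst function. For these noises Theorem~\ref{thm:ratio} applies, but we do not claim consistency of $\widehat b_T$.
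\end{remark}

\end{document}
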